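# Where and When Distillation Collapses: Approximation Factors of Noised Divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

Few-step students trained by Distribution Matching Distillation (DMD) lose motion and diversity, unevenly across the frame. The loss is usually attributed to the reverse KL divergence, and remedies change the divergence, the noise stages or the mask. We study how much such changes can achieve, for exact population objectives and worst-case student classes that contain a student within Wasserstein distance $\varepsilon$ of the teacher. Our upper bounds assume sub-Gaussian tails. Our lower bounds assume that the teacher is constant in one direction.

(1) *Hidden collapse.* Any bounded reweighting of the teacher's posterior at noise variance $s$ scores at least as well as a translation of the teacher by $O(\sqrt s)$. This holds at every noise stage, for every divergence that obeys data processing.

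(2) *When.* For every teacher, DMD on $N$ dyadic stages has a worst-case approximation factor within $O(\sqrt N)$ of any combination of forward KL, reverse KL, Jensen–Shannon, Hellinger and total variation on the same noise range. We bound this factor on both sides through the error of predicting a statistic from the noised video. For mixtures of $K$ Gaussians with a common covariance, logarithmically many stages give $W_1$ error $O(N\sqrt{\log 2K}\,\varepsilon)$.

(3) *Where.* For a teacher with a static and a dynamic mode in dimension $d$, every whole-frame divergence objective can amplify $\varepsilon$ by $\Omega(d^{1/4})$ in a motion statistic, while matching patch marginals amplifies it by $O(1)$. For other teachers, no masks or per-pixel noise levels avoid the factor $\sqrt{\log K}$. Both lower bounds persist under data forcing.

## 1 Introduction

DMD (Yin et al., 2024a,b) trains a fast student by comparing its noised outputs with those of a diffusion teacher. Its students tend to be less varied than their teachers. For streaming avatars, Su et al. (2026) measured a diversity drop of 37.9% in the person region, 10.4% at the mouth and 1.4% in the background. Their method, Routed Forcing, applies Data-Forcing Distillation (DFD; Chen et al., 2026) to the person region at high noise. Their analysis leaves the effect on diversity to experiment.

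The usual explanation is that reverse KL seeks modes. However, the teacher itself minimizes the DMD objective. The objective can prefer a collapsed student only when the student class cannot reproduce the teacher. This suggests the following question. *If some student is $\varepsilon$-accurate, how wrong can the selected student be, and which divergence, noise stages and regions keep this error smallest?*

We show that the direction of the KL divergence has little effect on the worst case. A rendering error of size $\varepsilon$ can cost $\varepsilon^2/2s$ nats at noise variance $s$, whereas dropping half of the modes costs at most $\log2$. Low-noise stages therefore favor fidelity. High-noise stages forgive the rendering error, but they protect only those attributes that can still be read through the noise. In high dimension, a large change in a video can become unreadable at a small noise level, and then no stage protects it.

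Our contributions, under the assumptions of §3.1, are as follows.

- We construct, for every teacher with a constant direction, reweighted students that all divergences at all stages weakly prefer to a translated teacher (Theorem 1).
- We bound the error of DMD for arbitrary student classes. We show that DMD is nearly optimal among standard divergences for each teacher and each statistic separately (Theorem 2).
- We bound the error in each region by that region's own complexity (Corollary 3).
- We prove that comparing patch marginals can give a polynomial gain for local statistics (Theorem 4), and that no routing removes the factor $\sqrt{\log K}$ in general (Theorem 5).

## 2 Related Work

**Diffusion model distillation.** The noise-averaged reverse KL appears in Diff-Instruct (Luo et al., 2023) and DMD. Later methods add an adversarial loss (Yin et al., 2024b), other $f$-divergences (Xu et al., 2025), real-data queries (Chen et al., 2026) or frame marginals (Zhan et al., 2026). Patch-level comparison is familiar from GANs (Isola et al., 2017). Kim et al. (2026) exhibit a failure of the DMD flow to converge and add a transport term. *We study which student an objective selects when no student is exact.*

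**Mode collapse and misspecification.** Zhang et al. (2026) compute how noiseless reverse KL selects a component of a disjoint mixture. Theis et al. (2016) observe that mixing a good model with a bad one barely changes its likelihood, and we use this mixing idea in Proposition A3. Arora et al. (2017) derive collapse from limited discriminators. Lin et al. (2018) describe collapse through Blackwell's order. Approximation factors are classical in density estimation (Bousquet et al., 2019). *Our lower bounds allow ideal discriminators and hold across all noise stages at once.*

**Transport and Gaussian channels.** Oko et al. (2023) and Azangulov et al. (2024) bound the $W_1$ error of a diffusion sampler by dyadic sums of score errors. These are the closest precedents for our upper bound. It combines the duality of Bobkov and Götze (1999) with the martingale of stochastic localization (Eldan, 2013). Li and Zadik (2026) relate Gaussian estimation risk to functional inequalities for log-concave laws. Theorem 1 is akin to privacy amplification (Balle et al., 2019) and uses the Gaussian trade-off curves of Dong et al. (2022). Theorem 5 uses coset coding (Wyner, 1975), and Khot and Naor (2006) earlier used codes for lower bounds on transport metrics. *We know of no earlier two-sided, teacher-by-teacher bounds on the approximation factor of distillation.*

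## 3 The Collapse Factor

We set up the problem in §3.1 and present the collapse mechanism in §3.2. Noise stages are treated in §3.3 and regions in §3.4. All proofs are in Appendix A.

### 3.1 Preliminaries

**Setup.** Fix the conditioning signal. The teacher $q$ is a law on $\mathbb R^d$ and equals the data law. Scores are exact and unguided. All laws have finite second moments. Write $p_s=p*\mathcal N(0,sI)$, so that the *stage* $s$ is the inverse SNR. Let $X\sim q$ and $Z_s=X+B_s$, where $B$ is an independent Brownian motion. The constants $c,C>0$ are universal unless stated otherwise.

A unit vector $e$ is a *spare direction* if $\langle e,X\rangle$ is constant. One deterministic background pixel provides such a direction. We write $q^\varepsilon$ for the translate of $q$ by $\varepsilon e$.

**Objectives.** On the stages $s_j=2^{j-1}s_1$, $1\le j\le N$, the DMD objective is

$$L_{\rm DMD}(p)=\frac1N\sum_{j=1}^N2s_j\,\mathrm{KL}(p_{s_j}\|q_{s_j}).$$

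Its gradient is the usual difference of denoisers, weighted equally across stages.

A *divergence* is any function $D(P,Q)\in[0,\infty]$ that cannot increase when one Markov kernel is applied to both arguments. A *whole-frame objective* is any nondecreasing function of any family of values $D(p_u,q_u)$ with $u>0$.

Such an objective is *standard* if it uses finitely many different divergences, each of one of these kinds:

- reverse KL;
- total variation;
- $\int\phi(dP/dQ)\,dQ$, where $\phi$ is convex on $(0,\infty)$, $\phi(1)=0$, $\phi''(1)$ exists and is positive, and $\phi(x)=O(x)$ as $x\to\infty$.

The last kind includes forward KL, squared Hellinger and Jensen–Shannon, which is the ideal GAN loss.

**Data forcing.** DFD queries the teacher denoiser on a noised real video that is independent of the student's seed. This query averages to $\bar x=\mathbb EX$. Su et al. use the same independence in their three-mode example. The population DFD update is therefore the DMD update for the teacher $\delta_{\bar x}$, and it descends

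$$\mathrm{KL}\big(p_u\|\mathcal N(\bar x,uI)\big)=\mathrm{KL}(p_u\|q_u)+\int\psi_u\,dp,\qquad \psi_u(x)=\mathbb E\log\frac{q_u}{\mathcal N(\bar x,uI)}(x+B_u).\tag{1}$$

*Adding DFD terms* means adding a nonnegative combination of the functionals (1), assumed finite. Suppose that all variation lies in the person region and that the other regions are constant and matched. Then Routed Forcing with fixed time weights descends a whole-frame objective with DFD terms added.

**Collapse factor.** A *statistic* is a function $f(x)=\mathbb E\varphi(x+B_{s_1})$ with $\varphi$ 1-Lipschitz. It is a Lipschitz measurement at the resolution of the lowest stage. For an objective $L$, let

$$b_L(f,\varepsilon)=\sup\big\{|\mathbb E_pf-\mathbb E_qf| : L(p)\le L(p^*)\text{ for some }p^*\text{ with }W_2(p^*,q)\le\varepsilon\big\}.$$

This is the largest bias of a minimizer of $L$ over any class that contains an $\varepsilon$-accurate student. The *collapse factor* and its small-error version are

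$$\rho(L,f)=\sup_{\varepsilon>0}\frac{b_L(f,\varepsilon)}\varepsilon,\qquad \rho_0(L,f)=\limsup_{\varepsilon\to0}\frac{b_L(f,\varepsilon)}\varepsilon.$$

### 3.2 Observation: Hidden Collapse

Draw a noised teacher video at stage $s$. Then, among the clean videos that could explain it, favor some over others, for example the static ones. The resulting student may differ greatly from the teacher. Our first result shows that no divergence charges much for the difference.

**Theorem 1 (Hidden collapse).** *Let $q$ have a spare direction, and let $s>0$ and $\eta\in(0,\frac12]$. Let $\ell(x,z)$ satisfy $\eta\le\ell\le1/\eta$ and $\mathbb E[\ell(X,Z_s)\mid Z_s]=1$. Put*

$$p(dx)=\mathbb E[\ell(X,Z_s)\mid X=x]\,q(dx),\qquad \varepsilon=\sqrt{32\,s\log(1/\eta)}.$$

*Then $D(p_u,q_u)\le D(q^\varepsilon_u,q_u)$ for every divergence $D$ and every $u>0$.*

The size of the competing translation depends only on $s$ and $\eta$. It does not depend on the dimension or on how far the reweighting moves mass.

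### 3.3 When to Compare: Noise Stages

Theorem 1 suggests that a statistic is at risk when it is hard to predict from a lightly noised video. Define the prediction residuals

$$R_s=f(X)-\mathbb E[f(X)\mid Z_s],\qquad R_\infty=f(X)-\mathbb Ef(X).$$

Let $\|Y\|_G$ be the least $\sigma$ such that $\mathbb Ee^{\lambda Y}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. For $\theta\in(0,\frac12]$, let

$$\tau(s,\theta)=\sup\big\{\mathbb E[hR_s] : h=h(X,Z_s)\in[0,1/\theta],\ \mathbb E[h\mid Z_s]=1\big\}.$$

This is the mean residual in the top $\theta$-fraction of each posterior. We compare the residual with the noise amplitude in three ways:

$$V=\sup_s\frac{\|R_s\|_2}{\sqrt s},\qquad \Lambda=\sup_s\frac{\|R_s\|_G}{\sqrt s},\qquad \Lambda_-=\sup_{s,\theta}\frac{\tau(s,\theta)}{\sqrt{2s\log(1/\theta)}}.$$

Both $V$ and $\Lambda_-$ are at most $\Lambda$.

**Theorem 2 (Collapse factor of a teacher).** *Let $f$ be a statistic with $\|R_\infty\|_G^2\le s_N$.*

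*(a) DMD satisfies*

$$\rho(L_{\rm DMD},f)\le3N(1+\Lambda),\qquad \rho_0(L_{\rm DMD},f)\le3N(1+V).$$

*Assume in addition that $q$ has a spare direction.*

*(b) Every standard objective $L$ has $\rho_0(L,f)\ge c_LV$. If its stages lie in $[s_1,s_N]$, then also*

$$\rho(L,f)\ge\frac{c_L}{\sqrt N}\,\rho(L_{\rm DMD},f).$$

*The constant $c_L>0$ depends only on the list of divergences that $L$ uses.*

*(c) Every whole-frame objective $L$ has $\rho(L,f)\ge\Lambda_-/8$. With DFD terms added, its factor is still at least $\sup_s\tau(s,\frac12)/(10\sqrt s)$.*

Thus, whenever $V\ge1$, the best small-error factor among standard objectives with a fixed list of divergences that includes reverse KL is

$$V=\sup_s\sqrt{\operatorname{mmse}\big(f(X)\mid Z_s\big)/s}$$

up to a factor $O(N)$. The lower bounds hold even if the objective is tuned to $q$ and $f$.

A *region* $A$ is a set of coordinates, and $p^A$ denotes the marginal on $A$.

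**Corollary 3 (Region-wise error).** *Suppose that $\|\varphi(X)-\mathbb E\varphi(X)\|_G\le\Gamma$ for all 1-Lipschitz $\varphi$. Choose $s_1\le\varepsilon^2/d$ and $s_N\ge\Gamma^2$, which is possible with $N=O(\log(2+d\Gamma^2/\varepsilon^2))$. Let $\hat p$ minimize $L_{\rm DMD}$ over a class that contains a student within $W_2$ distance $\varepsilon$ of $q$. Then, for all regions $A$ simultaneously,*

$$W_1(\hat p^A,q^A)\le CN\kappa_A\,\varepsilon,$$

*where*

$$\kappa_A=\begin{cases}1&\text{if $q^A$ is log-concave,}\\ \sqrt{\log2K}&\text{if $q^A$ is a mixture of $K$ Gaussians with a common covariance,}\\ \sqrt{|A|}&\text{in all cases.}\end{cases}$$

The mixture may have arbitrary weights and means, and its covariance may be singular or zero.

The mean Euclidean distance between two independent samples changes by at most $2W_1$, so the corollary also bounds the loss of diversity. A constant background and a small mouth region receive strong guarantees. A large region with many gestures receives a weak one. This matches the order measured by Su et al.

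### 3.4 Where to Compare: Regions

Partition the coordinates into patches $A_k$ of size at most $m$. Let $L_{\rm patch}$ be the sum of the DMD objectives between the marginals $p^{A_k}$ and $q^{A_k}$. It requires the scores of these marginals, which in general differ from masked whole-frame scores.

Call $f$ *local* if $f=\sum_kc_kf_k$, where $\sum_kc_k^2\le1$ and $f_k$ is a statistic of patch $A_k$.

**Theorem 4 (Patch marginals prevent static collapse).**

*(a) For every teacher and every local statistic with $\|f_k(X)-\mathbb Ef_k(X)\|_G^2\le s_N$ for all $k$,*

$$\rho(L_{\rm patch},f)\le CN\sqrt m.$$

*(b) Let $q=\frac12\delta_0+\frac12\mathcal N(0,I_n)$ on $\mathbb R^n\times\{0\}$. For each $\eta\in(0,\frac12]$ there is a student $p$ with $p(\{0\})\ge1-\eta$ such that*

$$L(p)\le L(q^\varepsilon),\qquad \varepsilon=n^{1/4}\sqrt{32\log(1/\eta)/\eta},$$

*for every whole-frame objective $L$, with or without DFD terms.*

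*(c) For this teacher, take $s_1=1$ and the motion statistic given by $\varphi(x)=n^{-1/2}\sum_{i\le n}|x_i|$. Every objective in (b) has $\rho(L,f)\ge cn^{1/4}$. With single-coordinate patches and a constant number of stages, $\rho(L_{\rm patch},f)\le C$.*

A dynamic video in (b) has norm about $\sqrt n$. A relative error of order $n^{-1/4}$ therefore suffices for an almost always static student to be selected, even under forward KL.

Patches help here because motion can be read locally. Our last result shows that routing cannot help in general. Let the video have $n$ pixels with two channels each. A *route* $r\in[0,\infty)^n$ observes both channels of pixel $i$ with independent Gaussian noise of variance $1/r_i$. The value $r_i=0$ hides the pixel. A *routed objective* is any nondecreasing function of divergences between student and teacher, observed through any family of routes. DFD terms are defined through a route as in (1).

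**Theorem 5 (Limit of routing).** *For all sufficiently large $n$ and all integers $1\le k\le n/100$, there are a teacher $q$ and students $p^*,p$ with the following properties.*

1. *The teacher is uniform on $K=2^{\Theta(n)}$ videos with entries in $\{0,\pm1\}$.*
2. *The student $p^*$ is the teacher translated by $110\sqrt{k/n}$ in each pixel, so $W_2(p^*,q)\le110\sqrt k$.*
3. *The student $p$ puts mass at least $1-2^{-k}$ on a fraction $2^{-k}$ of the modes, and $W_1(p,q)\ge\sqrt n/9$.*
4. *$L(p)\le L(p^*)$ for every routed objective $L$, with or without DFD terms.*

Taking $k=1$ shows that the factors $\sqrt{\log K}$ and $\sqrt{|A|}$ in Corollary 3 are optimal up to $O(N)$, even among routed objectives. Larger $k$ shows that a small fixed per-pixel error $\delta$ permits collapse onto a fraction $e^{-c\delta^2n}$ of the modes.

### 3.5 Limitations

Our results concern minimizers of population objectives, and do not describe training dynamics. The lower bounds use classes of two students, which a given architecture need not contain.

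The quantities $\Lambda_-$ and $\Lambda$ need not be comparable. The explicit two-sided formula is therefore proved only as $\varepsilon\to0$ with the teacher and stages fixed. The comparison with DMD in Theorem 2(b) needs no such limit.

Transport losses, paired regression and Fisher-type score losses are not divergences in our sense, so the lower bounds do not cover them. We also do not treat masked updates that are not gradients.

## 4 Conclusion

We bounded how much distillation objectives amplify a student's approximation error. Among standard whole-frame objectives on a given noise range, changing the divergence or the weights improves the worst-case factor of DMD by at most $O(\sqrt N)$, for every teacher that meets our assumptions. Comparing patch marginals can give a polynomial gain for local statistics. A guarantee that is free of the number of modes, for all statistics, requires an objective outside the routed class, such as a transport loss.

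## Appendix A. Proofs

**Notation.** Let $\gamma$ be the standard Gaussian measure and $\Phi$ the normal distribution function. For $\mu\ge0$, the function $T_\mu(\alpha)=\Phi(\Phi^{-1}(\alpha)+\mu)$ is increasing and concave on $[0,1]$. Write $P\approx_\mu Q$ if $P(E)\le T_\mu(Q(E))$ for all events $E$. Taking complements shows that this relation is symmetric. For a divergence $D$, put $H_D(\mu)=D(\mathcal N(\mu,1),\mathcal N(0,1))$. It is nondecreasing in $\mu$ by data processing.

**Standard facts.**

- **(F1)** If $P\approx_\mu Q$, then one Markov kernel maps $\mathcal N(\mu,1)$ to $P$ and $\mathcal N(0,1)$ to $Q$ (Blackwell, 1953; Dong et al., 2022). Concavity of $T_\mu$ extends our definition to the randomized tests used there. Hence $D(P,Q)\le H_D(\mu)$.
- **(F2)** Gaussian isoperimetry: the $\mu$-neighborhood of a set $E$ has $\gamma$-measure at least $T_\mu(\gamma(E))$.
- **(F3)** Under a $(1/s)$-strongly log-concave law, a centered 1-Lipschitz function has $\|\cdot\|_G\le\sqrt s$. This includes Gaussian laws with covariance at most $sI$. See Bakry et al. (2014) for (F2) and (F3).
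- **(F4)** The entropy inequality $\lambda\mathbb E_PY\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^{\lambda Y}$ gives $|\mathbb E_PY|\le\|Y\|_G\sqrt{2\mathrm{KL}(P\|Q)}$, with the norm taken under $Q$.

We also use that $\|\cdot\|_G$ is a norm on centered variables, and that conditional expectation contracts it.

If $e$ is spare, reading and rescaling the $e$-coordinate gives

$$H_D(\varepsilon/\sqrt u)\le D(q^\varepsilon_u,q_u).\tag{2}$$

### A.1 Hidden Reweightings

**Proposition A1.** *Let $q$ be any law, and let $\ell,p,\varepsilon$ be as in Theorem 1. Then $p_u\approx_{\varepsilon/\sqrt u}q_u$ for all $u>0$.*

*Proof.* Put $a=2\log(1/\eta)$ and $\mu=\sqrt{8a}$, so that $\varepsilon=\mu\sqrt{2s}$.

*Step 1: bounded densities.* We claim that $e^{-a}\le dP/dQ\le e^a$ implies $P\approx_\mu Q$. For $\alpha=Q(E)$,

$$P(E)\le\min\{e^a\alpha,\ 1-e^{-a}(1-\alpha)\}.$$

The right side is piecewise linear with vertices $(0,0)$, $(\alpha_0,1-\alpha_0)$ and $(1,1)$, where $\alpha_0=1/(1+e^a)$. Since $\Phi(-\mu/2)\le\frac12e^{-a}\le\alpha_0$, we have $T_\mu(\alpha_0)\ge\Phi(\mu/2)\ge1-\alpha_0$. Concavity of $T_\mu$ proves the claim.

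As $dp_u/dq_u\in[\eta,1/\eta]$, the claim settles the case $u\le2s$.

*Step 2: higher stages.* Let $u>2s$. Let $P$ be the law with density $\ell$ relative to the law of $(X,Z_s)$. Its marginals are $p$ and $q_s$. Let $P_x$ be the conditional law of $\xi=(Z_s-X)/\sqrt s$ given $X=x$ under $P$. Its density with respect to $\gamma$ is $\ell(x,x+\sqrt s\xi)/\mathbb E[\ell\mid X=x]$, which lies in $[e^{-a},e^a]$. By Step 1, $P_x\approx_\mu\gamma$.

Fix a set $E$ that is neither Lebesgue-null nor conull, and let $F(z)=\mathcal N(z,(u-s)I)(E)\in(0,1)$. By the Neyman–Pearson lemma for two Gaussian means, $\Phi^{-1}\circ F$ is $(u-s)^{-1/2}$-Lipschitz. So $g(\xi)=\Phi^{-1}(F(x+\sqrt s\xi))$ is $\beta$-Lipschitz, where $\beta=\sqrt{s/(u-s)}$.

The $\mu$-neighborhood of $\{g>t\}$ lies in $\{g>t-\beta\mu\}$. By (F2), for every $t$,

$$P_x(g>t)\le T_\mu\big(\gamma(g>t)\big)\le\gamma(g+\beta\mu>t).$$

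This stochastic domination and Jensen's inequality give

$$\mathbb E_{P_x}\Phi(g)\le\mathbb E_\gamma\Phi(g+\beta\mu)=\mathbb E_\gamma T_{\beta\mu}(\Phi(g))\le T_{\beta\mu}\big(\mathcal N(x,uI)(E)\big).$$

Integrate over $x\sim p$. The left side becomes $\mathbb E_PF(Z_s)=q_u(E)$, because $Z_s\sim q_s$ under $P$. By Jensen's inequality again, the right side is at most $T_{\beta\mu}(p_u(E))$. Finally, $\beta\mu\le\mu\sqrt{2s/u}=\varepsilon/\sqrt u$. ∎

**Proof of Theorem 1.** Combine Proposition A1, (F1) and (2). ∎

### A.2 The Upper Bound

**Proposition A2.** *If $f$ is a statistic with $\|R_\infty\|_G^2\le s_N$, then every law $p$ satisfies*

$$|\mathbb E_pf-\mathbb E_qf|\le3N(1+\Lambda)\sqrt{L_{\rm DMD}(p)}.$$

*Proof.* Write $k_j=\mathrm{KL}(p_{s_j}\|q_{s_j})$ and $s_{N+1}=\infty$. Let $M_j=\mathbb E_q[f(X)\mid Z_{s_j}]$, viewed as a fixed function of $Z_{s_j}$, and let $M_{N+1}=\mathbb E_qf$. Then

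$$\varphi(Z_{s_1})-\mathbb E_qf=\sum_{j=0}^N\Delta_j,\qquad \Delta_0=\varphi(Z_{s_1})-M_1,\qquad \Delta_j=M_j-M_{j+1}.$$

First take $X\sim q$. For $j\ge1$, the Markov property shows that $\Delta_j$ is the conditional expectation of $R_{s_{j+1}}$ given $(Z_{s_j},\dots,Z_{s_N})$. Hence $\|\Delta_j\|_G\le\|R_{s_{j+1}}\|_G$. Also $\Delta_0=[\varphi(Z_{s_1})-f(X)]+R_{s_1}$. Applying (F3) conditionally on $X$ gives $\|\Delta_0\|_G\le(1+\Lambda)\sqrt{s_1}$.

Now take $X\sim p$, so that $\mathbb E\varphi(Z_{s_1})=\mathbb E_pf$. The law of $(Z_{s_j},\dots,Z_{s_N})$ has relative entropy exactly $k_j$ with respect to its law under $q$, since later noise is added by the same kernel. Apply (F4) to each $\Delta_j$. With $e_j=\sqrt{2s_jk_j}$,

$$|\mathbb E_pf-\mathbb E_qf|\le(1+\Lambda)e_1+\sqrt2\,\Lambda\sum_{j<N}e_j+e_N\le3(1+\Lambda)\sum_{j=1}^Ne_j.\tag{3}$$

By Cauchy–Schwarz, $\sum_je_j\le N\sqrt{L_{\rm DMD}(p)}$. ∎

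**Proof of Theorem 2(a).** Joint convexity of KL, applied to an optimal coupling, gives $2s\,\mathrm{KL}(p^*_s\|q_s)\le W_2^2(p^*,q)$. Therefore

$$L_{\rm DMD}(p^*)\le W_2^2(p^*,q),\tag{4}$$

and Proposition A2 gives the bound on $\rho$.

For $\rho_0$, fix $\zeta>0$. Each $\Delta_j$ is centered and sub-Gaussian under $q$, so $\log\mathbb E_qe^{\lambda\Delta_j}\le\lambda^2(\|\Delta_j\|_2+\zeta)^2/2$ for small $|\lambda|$. The constraint $L_{\rm DMD}(p)\le\varepsilon^2$ forces every $k_j\le N\varepsilon^2/(2s_1)$. For small $\varepsilon$, the optimizing $\lambda$ in (F4) is thus small, and we may replace $\|\Delta_j\|_G$ by $\|\Delta_j\|_2+\zeta$. The bounds on $\Delta_j$ above also hold in $L^2$, with $V$ in place of $\Lambda$. Repeat (3) and let $\zeta\to0$. ∎

### A.3 Lower Bounds for Every Teacher

**Proposition A3.** *For each divergence $D$ allowed in a standard objective, there is $A_D<\infty$ such that*

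$$D\big(\tfrac12(P+Q),Q\big)\le H_D\big(A_D\sqrt{2k}\big)\qquad\text{whenever }\mathrm{KL}(P\|Q)\le k<\infty.$$

*Proof.* For reverse KL, use convexity and $H_D(\mu)=\mu^2/2$.

For total variation, Pinsker's inequality bounds the left side by $\frac12\min\{1,\sqrt{k/2}\}$. The function $H_D(\mu)=2\Phi(\mu/2)-1$ has positive slope at $0$ and tends to $1$, so a large $A_D$ works.

For a $\phi$-divergence, subtract a linear function so that $\phi'(1)=0$. Let $b=\lim_{x\to\infty}\phi(x)/x\in(0,\infty)$. The ratio $\phi(\frac{1+x}2)/(x\log x-x+1)$ is bounded near $1$ and at infinity, and is continuous elsewhere on $[0,\infty)$. It is therefore at most some $C_\phi$. By convexity, we also have $\phi(\frac{1+x}2)\le\phi(\frac12)+bx/2$. So the left side is at most $\min\{C_\phi k,M\}$, where $M=\phi(\frac12)+b/2$.

Fatou's lemma gives $\liminf_{\mu\to0}H_D(\mu)/\mu^2\ge\phi''(1)/2$. Thresholding at $\mu/2$ gives $\lim_{\mu\to\infty}H_D(\mu)\ge\phi(0+)+b>M$. Since $H_D$ is monotone, $H_D(\mu)\ge\min\{c_\phi\mu^2,M\}$ for some $c_\phi>0$. A large $A_D$ again works. ∎

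**Proof of Theorem 2(b).** Let $A_L$ be the largest $A_D$ among the divergences of $L$. Proposition A3 and (2) give

$$2u\,\mathrm{KL}(p_u\|q_u)\le\varepsilon^2\text{ at all stages of }L\quad\Longrightarrow\quad L\big(\tfrac12(p+q)\big)\le L(q^{A_L\varepsilon}).\tag{5}$$

The mixture $\frac12(p+q)$ has half the bias of $p$.

*Comparison with DMD.* If $L_{\rm DMD}(p)\le\varepsilon^2$, then $2s_jk_j\le N\varepsilon^2$ for all $j$. By data processing, $2u\,\mathrm{KL}(p_u\|q_u)\le2N\varepsilon^2$ on $[s_1,s_N]$. By (4) and (5),

$$b_L\big(f,A_L\sqrt{2N}\,\varepsilon\big)\ge\tfrac12\,b_{L_{\rm DMD}}(f,\varepsilon).$$

This proves the second claim with $c_L=1/(2\sqrt2A_L)$.

*The bound by $V$.* Fix $s$ and a bounded $r=r(X,Z_s)$ with $\mathbb E[r\mid Z_s]=0$ and $\|r\|_2=1$. Put $g(X)=\mathbb E[r\mid X]$ and $p=(1+tg)q$. For small $t>0$ this is a probability law, and its bias is $t\,\mathbb E[rR_s]$. We claim that

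$$\|\mathbb E[g(X)\mid Z_u]\|_2^2\le\min\{1,s/u\}.\tag{6}$$

For $u\le s$, this is Jensen's inequality. For $u>s$, take $h\in L^2(q_u)$ of unit norm and let $Y=\mathbb E[h(Z_u)\mid Z_s]$. Since $\mathbb E[rY]=0$,

$$\mathbb E[g(X)h(Z_u)]=\mathbb E\big[r\,(\mathbb E[Y\mid X]-Y)\big]\le\sqrt{\mathbb E\operatorname{Var}(Y\mid X)}.$$

Given $X$, the normalized noises in $Z_s$ and $Z_u$ have correlation $\sqrt{s/u}$. The Hermite expansion then gives $\operatorname{Var}(Y\mid X)\le(s/u)\operatorname{Var}(h(Z_u)\mid X)$. This proves (6).

Since $\mathrm{KL}\le\chi^2$, (6) yields $2u\,\mathrm{KL}(p_u\|q_u)\le2st^2$ for all $u$. By (5), $\rho_0(L,f)\ge c_L\mathbb E[rR_s]/\sqrt s$. If $R_s\ne0$, truncating and recentering $R_s$ gives admissible functions $r$ that converge to $R_s/\|R_s\|_2$ in $L^2$. Take the supremum over $s$. ∎

**Proof of Theorem 2(c).** Let $h$ be admissible for $\tau(s,\theta)$. Apply Theorem 1 to $\ell=\theta+(1-\theta)h$ with $\eta=\theta$. The resulting student has bias $(1-\theta)\mathbb E[hR_s]$ and satisfies $L(p)\le L(q^\varepsilon)$ for $\varepsilon=4\sqrt{2s\log(1/\theta)}$. Since $1-\theta\ge\frac12$, we obtain $\rho(L,f)\ge\Lambda_-/8$.

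By (1), DFD terms add a whole-frame objective and a linear term $\int\psi\,dp$. The function $\psi$ does not depend on the $e$-coordinate, so $\int\psi\,dq^\varepsilon=\int\psi\,dq$. For $\theta=\frac12$, both $h$ and $2-h$ are admissible. Their students have opposite biases and average to $q$. One of them therefore has $\int\psi\,dp\le\int\psi\,dq$, and it scores at least as well as $q^\varepsilon$. The claim follows from $2\sqrt{32\log2}<10$. ∎

### A.4 Explicit Teachers

**Proof of Corollary 3.** Let $f$ be a statistic that depends only on the region $A$. We show that $\Lambda\le C\kappa_A$.

Let $R'_s$ be the residual when only the noised coordinates in $A$ are observed. Then $R_s=R'_s-\mathbb E[R'_s\mid Z_s]$, so $\|R_s\|_G\le2\|R_s'\|_G$. We may therefore assume that $A$ is the whole frame.

*Log-concave teachers.* Every posterior is $(1/s)$-strongly log-concave, so (F3) gives $\|R_s\|_G\le\sqrt s$.

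*Arbitrary teachers.* Let $X'$ be a conditionally independent draw from the posterior given $Z_s$. Then $R_s=\mathbb E[f(X)-f(X')\mid X,Z_s]$. The variable $f(X)-f(X')$ is symmetric, and its absolute value is at most $|X-Z_s|+|X'-Z_s|$. Each of these two terms has the law of $|B_s|$. Hence $\|R_s\|_G\le C\sqrt{s|A|}$.

*Mixtures.* Let $J$ be the component of $X$, with weights $w_j$, means $\mu_j$ and covariance $\Sigma$. Given $Z_s=z$ and $J=j$, the posterior is Gaussian with mean

$$\Sigma(\Sigma+sI)^{-1}z+s(\Sigma+sI)^{-1}\mu_j.$$

Its covariance is at most $sI$ and does not depend on $j$. Put $a_j(z)=\mathbb E[f(X)\mid Z_s=z,J=j]$. By (F3), $\|f(X)-a_J(Z_s)\|_G\le\sqrt s$. Comparing the posterior means gives

$$|a_j(z)-a_k(z)|\le\sqrt s\,\delta_{jk},\qquad \delta_{jk}=|(\Sigma+sI)^{-1/2}(\mu_j-\mu_k)|.$$

Let $J'$ be a conditionally independent posterior draw of the component, and let $\nu_j$ be the density of $\mathcal N(\mu_j,\Sigma+sI)$. Then

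$$\Pr(J=j,J'=k)=\int\frac{w_j\nu_j\,w_k\nu_k}{\sum_iw_i\nu_i}\le\sqrt{w_jw_k}\int\sqrt{\nu_j\nu_k}=\sqrt{w_jw_k}\,e^{-\delta_{jk}^2/8}.$$

Summing gives $\Pr(\delta_{JJ'}>t)\le Ke^{-t^2/8}$. The symmetric variable $a_J(Z_s)-a_{J'}(Z_s)$ thus has $\|\cdot\|_G\le C\sqrt{s\log2K}$. Its conditional expectation given $(J,Z_s)$ is $a_J(Z_s)-\mathbb E[f(X)\mid Z_s]$. Hence $\|R_s\|_G\le C\sqrt{s\log2K}$.

Finally, a 1-Lipschitz $\varphi$ differs from its statistic by at most $\sqrt{ds_1}\le\varepsilon$ everywhere. Kantorovich duality and Theorem 2(a) give $W_1(\hat p^A,q^A)\le3N(1+C\kappa_A)\varepsilon+2\varepsilon$. ∎

### A.5 Patches and the Static Mode

**Proof of Theorem 4.** (a) Let $L_k$ be the DMD objective of patch $A_k$. Projecting an optimal coupling and using (4) gives $L_{\rm patch}(p^*)\le W_2^2(p^*,q)$. By §A.4, each $f_k$ has $\Lambda\le C\sqrt m$ for the teacher $q^{A_k}$. Proposition A2 and Cauchy–Schwarz give

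$$|\mathbb E_pf-\mathbb E_qf|\le CN\sqrt m\sum_k|c_k|\sqrt{L_k(p^{A_k})}\le CN\sqrt m\sqrt{L_{\rm patch}(p)}.$$

(b) Take $s=\sqrt n/\eta$. The two noised components satisfy

$$\mathrm{KL}\big(\mathcal N(0,(1+s)I_n)\,\|\,\mathcal N(0,sI_n)\big)=\frac n2\Big(\frac1s-\log\Big(1+\frac1s\Big)\Big)\le\frac{\eta^2}4.$$

Their total variation distance is therefore at most $\eta$. Let $\pi(z)=\Pr(X=0\mid Z_s=z)$ and $\omega=\min\{\pi,1-\pi\}$. Then $\mathbb E\omega(Z_s)\ge(1-\eta)/2$. Define

$$\ell(x,z)=1+(1-\eta)\,\omega(z)\left(\frac{\mathbf 1\{x=0\}}{\pi(z)}-\frac{\mathbf 1\{x\ne0\}}{1-\pi(z)}\right).$$

We have $\eta\le\ell\le2\le1/\eta$ and $\mathbb E[\ell\mid Z_s]=1$. The student of Theorem 1 satisfies

$$p(x\ne0)=\tfrac12-(1-\eta)\,\mathbb E\omega(Z_s)\le\eta,$$

and that theorem gives $L(p)\le L(q^\varepsilon)$.

For DFD terms, $\log(q_u/\mathcal N(0,uI))$ is a log-sum-exp of even convex functions. So $\psi_u$ is even and convex, and is smallest at $0$. Since $p\le q$ away from the origin, $\int\psi_u\,dp\le\int\psi_u\,dq=\int\psi_u\,dq^\varepsilon$.

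(c) A direct computation gives

$$\mathbb E_qf-f(0)=\tfrac12(\sqrt2-1)\sqrt{2n/\pi}>0.16\sqrt n,$$

where $\pi$ here is the usual constant. Take $\eta=1/100$ in (b). Since $p\le q$ away from the origin, Cauchy–Schwarz gives

$$\mathbb E_pf-f(0)\le\mathbb E_p|X|\le\sqrt{\eta n/2}<0.08\sqrt n.$$

The bias is at least $0.08\sqrt n$, while $\varepsilon\le Cn^{1/4}$. This proves the lower bound.

The statistic $f$ is local with $m=1$. Its single-coordinate statistics have sub-Gaussian norms bounded independently of $n$. So (a) applies with constant $N$. ∎

### A.6 A Teacher That Defeats Every Route

**Proof of Theorem 5.**

*Construction.* Identify $\mathbb F_2^n$ with $\{\pm1\}^n$. Choose uniformly random nested linear codes $\mathcal C_0\subset\mathcal C$ of dimensions $\lceil n/3\rceil$ and $\lceil n/3\rceil+k$. Both $\mathcal C$ and the dual $\mathcal C_0^\perp$ are uniform subspaces of dimension at most $2n/3$. Each contains a given nonzero word with probability at most $2^{-n/3}$. There are at most $2^{0.29n}$ words of weight at most $n/20$. For large $n$ we can thus fix the codes so that all nonzero words of $\mathcal C$ and $\mathcal C_0^\perp$ have weight above $n/20$.

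Let $q$ have its first channel uniform on $\mathcal C$ and its second channel zero. Let $p^*$ add $\delta=110\sqrt{k/n}$ to the second channel of every pixel. With $\eta=2^{-k}$, put

$$p=\eta q+(1-\eta)\,q(\cdot\mid\mathcal C_0).$$

Distinct modes are at distance at least $\sqrt{n/5}$, and $\mathrm{TV}(p,q)=(1-\eta)^2\ge\frac14$. This proves properties 1–3.

*The cosets are hidden.* Fix a route $r$ with $\bar r=\sum_ir_i>0$; the empty route is trivial. Set $u=n/(250\bar r)$ and $r'=ur$, so that $\sum_ir'_i=n/250$.

Consider the first channel observed through $r'$. Let $\nu_c$ be its density when the input is uniform on the coset $c\in\mathcal C/\mathcal C_0$. Let $\nu$ be its density when the input is uniform on the whole cube. An input $x$ has likelihood ratio $\prod_i(1+x_i\tanh(r'_iz_i))$ with respect to $\nu$.

Under $\nu$, the variables $\tanh(r_i'z_i)$ are independent and centered. Their variances satisfy $t_i\le\min\{1,r_i'+r_i'^2\}\le2r_i'$. The coset average of $\prod_{i\in v}x_i$ is $\pm1$ for $v\in\mathcal C_0^\perp$ and is zero otherwise. By orthogonality,

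$$\chi^2(\nu_c\|\nu)=\sum_{0\ne v\in\mathcal C_0^\perp}\ \prod_{i\in v}t_i\le e^{-n/20}\prod_i(1+e\,t_i)\le e^{-n/20+2en/250}\le e^{-n/40}.$$

Hence, for large $n$,

$$o_c:=\int\min\{\nu_0,\nu_c\}\ge1-e^{-n/80}\ge1-\eta/2.$$

*The student is a hidden reweighting.* For $c\ne0$, let $\omega_c=(1-\eta)\min\{\nu_0,\nu_c\}/o_c$. This function has integral $1-\eta$ and is at most $(1-\eta/2)\min\{\nu_0,\nu_c\}$. Define

$$\ell(x,z)=\begin{cases}1-\omega_c(z)/\nu_c(z),&x\text{ in a coset }c\ne0,\\[2pt] 1+\sum_{c\ne0}\omega_c(z)/\nu_0(z),&x\in\mathcal C_0.\end{cases}$$

There are $1/\eta$ cosets, so $\eta/2\le\ell\le1/\eta$. The posterior weight of $c$ is proportional to $\nu_c(z)$, so $\mathbb E[\ell\mid Z]=1$.

Coordinatewise multiplication by a word of $\mathcal C_0$ preserves the noise law and every $\nu_c$. These maps act transitively on each coset, so $\mathbb E[\ell\mid X=x]$ is constant on cosets. It equals $\eta$ outside $\mathcal C_0$ and $\eta+(1-\eta)/\eta$ on $\mathcal C_0$. This is exactly $dp/dq$, whatever the route.

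*Comparison.* Discard the hidden pixels, and replace $\ell$ by its conditional expectation given $Z$ and the visible part of $X$. This preserves its bounds and normalization. Multiply coordinate $i$ by $\sqrt{r_i'}$. The route $r'$ becomes stage $1$, and the route $r$ becomes stage $u$.

Apply Proposition A1 with $s=1$ and with $\eta/2$ in place of $\eta$. The first-channel observations of $p$ and $q$ through $r$ are related by $\approx_\mu$, where

$$\mu^2=\frac{32(k+1)\log2}u\le\frac{11250\,k\,\bar r}n\le\delta^2\bar r.$$

Their second channels are identical independent noise. By (F1), every divergence $D$ between their observations is at most $H_D(\delta\sqrt{\bar r})$.

For $p^*$ and $q$, the second-channel statistic $\bar r^{-1/2}\sum_ir_iz_i$ has laws $\mathcal N(\delta\sqrt{\bar r},1)$ and $\mathcal N(0,1)$. Their divergence is therefore at least $H_D(\delta\sqrt{\bar r})$. This holds for every route and every divergence, so $L(p)\le L(p^*)$.

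Finally, the linear term of a DFD functional does not depend on the second channel. It is invariant under multiplication by words of $\mathcal C$, and hence constant on $\mathcal C$. It takes the same value for $p$ and $p^*$, which completes the proof of property 4. ∎
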